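# Short Proofs for the Complexity of Certifying Nearest Prototype Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A nearest prototype classifier (NPC) predicts the class of the prototype closest to its input. Voráček & Hein (2022) classified the complexity of computing the minimal adversarial $\ell_q$-perturbation of an $\ell_p$-NPC for all $p,q\in\{1,2,\infty\}$, both for a pair of prototypes and for the full classifier. We give a simpler proof of the entire classification, with the same running times. For the $\ell_\infty$-distance, one description of the problem by $d$ polyhedra replaces three separate arguments. For the $\ell_1$-distance, a direct reduction from Partition needs no auxiliary coordinates and works with and without box constraints. The only external results used are the NP-completeness of Partition and 3-SAT and the polynomial solvability of linear and convex quadratic programs.

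## 1. Introduction

A robustness certificate is a lower bound on the size of any perturbation that changes a classifier's decision. NPCs are well suited to certification because their decisions depend only on distances. Saralajew et al. (2020) derived certificates from the triangle inequality, and Wang et al. (2019) computed the optimal certificate for the Euclidean distance by convex optimization. Voráček & Hein (2022) determined when the optimal certificate is tractable if the classifier uses the $\ell_p$-distance and perturbations are measured in $\ell_q$. This classification, their Theorems 2.7 and 2.8, is the subject of the present paper.

In the language of counterfactual explanations, Barceló et al. (2025) later proved hardness for $p=q=1$ and tractability for $p=q=2$ for $k$-nearest neighbor classifiers with fixed $k$. They do not treat $p\ne q$ or $p=\infty$. To our knowledge, the original proof is the only one of the full classification. Most of its length goes into three arguments for $p=\infty$ and a reduction from Knapsack for $p=1$.

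**Contributions:** we replace these four arguments and prove all remaining cases in full.

A) For two prototypes and $p=\infty$, we reduce every threat model to finding the nearest of the same $d$ polyhedra. The formulas for $q=1$ and $q=\infty$ then take one step each, and $q=2$ becomes a one-dimensional convex problem for each polyhedron. This also closes a gap in the original argument for $q=2$, see Section 2.2.

B) For $p=1$ and $q\in\{1,2\}$, we keep the idea of Voráček & Hein (2022) of using one coordinate per item, but start from Partition. Their two balancing coordinates, their normalization of the perturbation and their limit argument are no longer needed. The instance consists of explicit integers.

C) The other cases rest on known ideas. For $p=2$ we use the half-space description of Wang et al. (2019). For $(p,q)=(1,\infty)$ we use the optimal perturbation found by Voráček & Hein (2022), and justify it by one triangle inequality. Our 3-SAT reduction is a variant of theirs of similar length, in which all prototypes lie in the input domain and an adversarial point always exists.

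## 2. Exact Certification of NPCs

Let $\mathcal X$ be $\mathbb R^d$ or $[0,1]^d$, and let $z\in\mathcal X$ have label $y$. The prototypes $w_i\in\mathbb R^d$ of class $y$ are indexed by $I_y$ and all others by $I_y^c$. Both index sets are finite and non-empty. We write $s^+=\max\{s,0\}$, $e_k$ for the $k$-th unit vector and $\mathbf 1$ for an all-ones vector. We set $\min\emptyset=\infty$ and $\max\emptyset=-\infty$.

### 2.1. The minimal adversarial perturbation and its complexity

**Definition 2.1.** A point $x\in\mathcal X$ is adversarial if $\min_{j\in I_y^c}\|x-w_j\|_p\le\min_{i\in I_y}\|x-w_i\|_p$. The **minimal adversarial perturbation** $\epsilon_p^q(z)$ is the $\ell_q$-distance from $z$ to the set of adversarial points. For $i\in I_y$ and $j\in I_y^c$, let

$$r_p^q(z)_j=\min\{\|x-z\|_q : x\in\mathcal X,\ \|x-w_j\|_p\le\|x-w_{i'}\|_p\ \text{ for all } i'\in I_y\},$$

$$\rho_p^q(z)_{i,j}=\min\{\|x-z\|_q : x\in\mathcal X,\ \|x-w_j\|_p\le\|x-w_i\|_p\}.$$

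A point is adversarial exactly when it is feasible for some $r_p^q(z)_j$. Hence

$$\epsilon_p^q(z)=\min_{j\in I_y^c}r_p^q(z)_j.\tag{1}$$

Inputs are rational, and for $q=2$ a value is represented by its square. Bounds in terms of $d$ count arithmetic operations and comparisons. "Poly" means polynomial time in the bit length of the input. "NP-hard" refers to deciding whether the value is at most a given rational number.

**Theorem 2.2** (Voráček & Hein, 2022, Theorem 2.7). *For $\mathcal X=\mathbb R^d$, computing $\rho_p^q(z)_{i,j}$ has the complexity given in Table 1.*

| | $q=1$ | $q=2$ | $q=\infty$ |
|---|---|---|---|
| $p=1$ | NP-hard | NP-hard | $O(d\log d)$ |
| $p=2$ | $\Theta(d)$ | $\Theta(d)$ | $\Theta(d)$ |
| $p=\infty$ | $\Theta(d)$ | $O(d\log d)$ | $\Theta(d)$ |

*Table 1. A pair of prototypes.*

**Theorem 2.3** (Voráček & Hein, 2022, Theorem 2.8). *For $\mathcal X=[0,1]^d$, computing $r_p^q(z)_j$ or $\epsilon_p^q(z)$ has the complexity given in Table 2.*

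| | $q=1$ | $q=2$ | $q=\infty$ |
|---|---|---|---|
| $p=1$ | NP-hard | NP-hard | Poly |
| $p=2$ | Poly | Poly | Poly |
| $p=\infty$ | NP-hard | NP-hard | NP-hard |

*Table 2. The full classifier.*

### 2.2. How to handle the $\ell_1$- and $\ell_\infty$-distances

From now on we write $u=w_i$, $v=w_j$ and $\rho=\rho_p^q(z)_{i,j}$. Subscripts on $u,v,x,z$ denote coordinates.

An attacker of an $\ell_1$-NPC who is confined to a box should move as close to $v$ as possible, wherever the other prototypes are.

**Lemma 2.4.** *Let $B\subset\mathbb R^d$ be a product of non-empty compact intervals, and let $x^*\in B$ be nearest to $v$ in every coordinate. Then for every $u\in\mathbb R^d$, the point $x^*$ maximizes $\|x-u\|_1-\|x-v\|_1$ over $x\in B$.*

For the $\ell_\infty$-NPC on $\mathbb R^d$, we first translate $z$ to the origin and change the signs of suitable coordinates. This takes $O(d)$ operations, preserves all distances, and ensures

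$$z=0,\qquad u_l\le v_l\ \text{ for all } l,\qquad u_l\le0\ \text{ whenever } u_l=v_l.\tag{2}$$

In this position the absolute values can be dropped from the constraint.

**Lemma 2.5.** *Let $p=\infty$ and $\mathcal X=\mathbb R^d$, and assume (2). Then for every $q\in[1,\infty]$,*

$$\rho=\min_{1\le k\le d}\ \min_{x\in P_k}\|x\|_q,\qquad\text{where}\quad P_k=\{x : x_k+x_l\ge u_k+v_l\ \text{ for all } l=1,\dots,d\}.$$

The lemma discards dominated terms from an inequality between two maxima. The same idea gives the canonical form of a max-plus half-space (Akian et al., 2010, Section 6). Polyhedral decompositions of bisectors are studied by Criado et al. (2022) and Jal & Jochemko (2023).

For $q=2$ the minimum over $k$ needs care. If $u=(3,1,0)$ and $v=(11,10,1)$, formula (5) below gives the squared distances $85,72,74$ from the origin to $P_1,P_2,P_3$. The minimizer is $(6,6,0)$, and its distances to $u$ and $v$ are attained in different coordinates. In this situation the original proof fixes $k$ in advance as an index of the smallest $u_k$, which gives $k=3$. We instead try every $k$, within the same time bound.

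## 3. Conclusion

The classification of Voráček & Hein (2022) follows from the Euclidean half-space description, two short lemmas and two direct reductions. The reductions also show that every hardness result holds for a correctly classified input, a single prototype of the competing class, and prototypes that all lie in $[0,1]^d$.

---

Appendices A and B prove the two lemmas, and Appendices C and D prove the classification.

## A. Proof of Lemma 2.4

*Proof.* Let $x\in B$. In each coordinate $x^*$ lies between $x$ and $v$, so

$$\|x-v\|_1=\|x-x^*\|_1+\|x^*-v\|_1.$$

Subtract this from the triangle inequality $\|x-u\|_1\le\|x-x^*\|_1+\|x^*-u\|_1$. ∎

## B. Proof of Lemma 2.5

*Proof.* If $x\in P_k$, then $v_l-x_l\le x_k-u_k$ and $x_l-v_l\le x_l-u_l$ for every $l$. Hence $\|x-v\|_\infty\le\|x-u\|_\infty$, that is, $x$ is feasible.

Conversely, let $x$ be feasible. In every coordinate with $x_l<u_l=v_l$, reflect $x_l$ about $u_l$. This preserves the distances to $u$ and $v$, and it does not increase $|x_l|$ because $u_l\le0$. Now choose $k$ with $|x_k-u_k|=\|x-u\|_\infty$. If $x_k<u_k$, then $u_k<v_k$ and so $v_k-x_k>\|x-u\|_\infty$, contradicting feasibility. Thus for every $l$,

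$$x_k-u_k=\|x-u\|_\infty\ge\|x-v\|_\infty\ge v_l-x_l,$$

which says that $x\in P_k$. ∎

## C. Proof of Theorem 2.2

We treat $p=2$, $p=1$ and $p=\infty$ in turn, and then prove the lower bound in the entries $\Theta(d)$.

**Proof for case $p=2$.** After squaring, the constraint reads

$$2\langle v-u,\,x-z\rangle\ge\|z-v\|_2^2-\|z-u\|_2^2.\tag{3}$$

If $u=v$, then $\rho=0$. Otherwise let $1/q+1/q^*=1$. By Hölder's inequality and its equality case, the maximum of the left side over $\|x-z\|_q\le t$ is $2t\|v-u\|_{q^*}$. Therefore

$$\rho=\frac{\big(\|z-v\|_2^2-\|z-u\|_2^2\big)^+}{2\|v-u\|_{q^*}},$$

which takes $O(d)$ operations. ∎

**Proof for case $p=1$, $q=\infty$.** The argument covers both choices of $\mathcal X$. For $t\ge0$, let $x(t)$ be the point given by Lemma 2.4 for the box $\{x\in\mathcal X:\|x-z\|_\infty\le t\}$, and put

$$g(t)=\|x(t)-u\|_1-\|x(t)-v\|_1.$$

As a maximum over a growing box, $g$ is non-decreasing, and $\rho=\min\{t\ge0:g(t)\ge0\}$.

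The $l$-th coordinate of $x(t)$ moves from $z_l$ towards $v_l$ at unit speed, until it reaches $v_l$ or is stopped by the boundary of $\mathcal X$. So $g$ is continuous, piecewise affine and eventually constant. Its breakpoints are among the $d$ stopping times and the $d$ numbers $|u_l-z_l|$.

Sort these numbers together with $0$. If $g(0)\ge0$, then $\rho=0$, and if $g$ is negative at the last number, then $\rho=\infty$. Otherwise binary search finds consecutive numbers $t<t'$ with $g(t)<0\le g(t')$, and linear interpolation gives $\rho$. Each evaluation of $g$ costs $O(d)$, so the total is $O(d\log d)$. ∎

**Proof for case $p=1$, $q\in\{1,2\}$.** We reduce from Partition, which is NP-complete (Karp, 1972): given positive integers $a_1,\dots,a_d$ with even sum $2T$, decide whether $a(S):=\sum_{l\in S}a_l$ equals $T$ for some set $S$. Define, in polynomial time,

$$N=6qT^2,\qquad z=0,\qquad u_l=\big\lceil Na_l^{1/q}\big\rceil,\qquad v_l=u_l+a_l.$$

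A point $x$ is feasible exactly when the terms $|x_l-u_l|-|x_l-v_l|$ have a non-negative sum. The $l$-th term is always at most $a_l$. It equals $a_l$ if $x_l=v_l$, and it equals $-a_l$ if $x_l\le u_l$.

Suppose that $a(S)=T$. Let $x$ agree with $v$ on $S$ and vanish elsewhere. The terms sum to zero, so $x$ is feasible. Since $v_l\le Na_l^{1/q}+2a_l$, the triangle inequality and $\|\cdot\|_q\le\|\cdot\|_1$ give

$$\rho\le\|x\|_q\le NT^{1/q}+2T.\tag{4}$$

Suppose instead that no set has sum $T$. For a feasible $x$, put $S=\{l:x_l>u_l\}$. The terms sum to at most $a(S)-(2T-a(S))$, so $a(S)\ge T$ and hence $a(S)\ge T+1$. As $x_l>Na_l^{1/q}$ on $S$, the mean value theorem gives

$$\|x\|_q\ge N(T+1)^{1/q}\ge NT^{1/q}+\frac{N}{q(T+1)}\ge NT^{1/q}+3T.$$

Thus a partition exists if and only if $\rho\le\lceil NT^{1/q}\rceil+2T$. ∎

**Proof for case $p=\infty$.** Assume (2). By Lemma 2.5 it suffices to compute $\delta_k=\min_{x\in P_k}\|x\|_q$ for all $k$.

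*Let $q=\infty$.* If $x\in P_k$, then also $\|x\|_\infty\mathbf 1\in P_k$. So $\delta_k$ is the least $s\ge0$ with $s\mathbf 1\in P_k$, namely

$$\delta_k=\tfrac12\big(u_k+\max_l v_l\big)^+.$$

*Let $q=1$.* If $x\in P_k$, then also $\|x\|_1e_k\in P_k$. So $\delta_k$ is the least $s\ge0$ with $se_k\in P_k$, namely

$$\delta_k=\max\Big\{0,\ \tfrac12(u_k+v_k),\ u_k+\max_{l\ne k}v_l\Big\}.$$

In both cases each $\delta_k$ costs $O(1)$ once the two largest entries of $v$ are known, so the total is $O(d)$.

*Let $q=2$.* Put $t=x_k-u_k$. The constraints of $P_k$ become $t\ge(v_k-u_k)/2$ and $x_l\ge v_l-t$ for $l\ne k$. For fixed $t$ the best choice is $x_l=(v_l-t)^+$, so

$$\delta_k^2=\min_{t\ge(v_k-u_k)/2}f_k(t),\qquad f_k(t)=(t+u_k)^2+\sum_{l\ne k}\big((v_l-t)^+\big)^2.\tag{5}$$

The function $f_k$ is strongly convex and continuously differentiable. It is quadratic on each interval into which the entries of $v$ cut the real line.

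As in the usual projection onto the $\ell_1$-ball (Duchi et al., 2008), sort $v$ once in decreasing order and store the running sums of $1$, $v_l$ and $v_l^2$. On any of the intervals, these sums give the coefficients of $\sum_{l:\,v_l>t}(v_l-t)^2$. Removing the term $l=k$, if present, and adding $(t+u_k)^2$ gives the coefficients of $f_k$ in $O(1)$ operations.

Binary search on the sign of $f_k'$ now finds the interval containing its zero $t_k$, and a linear equation gives $t_k$. By convexity, $\delta_k^2=f_k(\max\{t_k,(v_k-u_k)/2\})$, which we evaluate with one more binary search. The cost is $O(\log d)$ for each $k$ and $O(d\log d)$ in total. ∎

**Proof of the lower bound.** For any $p$ and $q$, take $z=u=0$ and $v=e_1$. Then $v/2$ is feasible, so $\rho\le1/2$. If any zero entry of $v$ is changed to $2d$, every feasible $x$ satisfies $2d\le\|v\|_p\le2\|x\|_p\le2d\|x\|_q$, so $\rho\ge1$. A correct algorithm must therefore read all $d-1$ zero entries. ∎

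## D. Proof of Theorem 2.3

It suffices to consider $r=r_p^q(z)_j$. By (1), a polynomial algorithm for $r$ gives one for $\epsilon_p^q(z)$. Our hard instances have $|I_y^c|=1$, so for them $\epsilon_p^q(z)=r$.

**Proof for case $p=2$.** By (3), the feasible set is the cube intersected with $|I_y|$ linear constraints. For $q=2$ we minimize $\|x-z\|_2^2$ over it. For $q=1$ we minimize $\sum_l s_l$ under the additional constraints $-s_l\le x_l-z_l\le s_l$. For $q=\infty$ we minimize $s$ under $-s\le x_l-z_l\le s$. These are linear or convex quadratic programs with rational data. For such programs, feasibility can be decided and the exact optimal value computed in polynomial time (Kozlov et al., 1980). ∎

**Proof for case $p=1$, $q=\infty$.** The point $x(t)$ of Appendix C does not depend on $u$. If $t\ge\rho_1^\infty(z)_{i,j}$ for all $i\in I_y$, then by Lemma 2.4 it satisfies all constraints at once, so $r\le t$. Conversely, dropping constraints gives $r\ge\rho_1^\infty(z)_{i,j}$ for each $i$. Hence

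$$r=\max_{i\in I_y}\rho_1^\infty(z)_{i,j},$$

which the algorithm of Appendix C computes with $O(|I_y|\,d\log d)$ operations on numbers of polynomial length. ∎

**Proof for case $p=1$, $q\in\{1,2\}$.** Take the Partition instance of Appendix C, for which $r=\rho$, and let $M=\|v\|_\infty$. The points $z,u,v$ and the feasible point used in (4) lie in $[0,M]^d$. The lower bound in the absence of a partition holds for all feasible $x\in\mathbb R^d$. Dividing the instance and the threshold by $M$ therefore gives a reduction for $[0,1]^d$. ∎

**Proof for case $p=\infty$.** We reduce from 3-SAT, which is NP-complete (Karp, 1972). Take a formula in $n$ variables, where we may assume that no clause is empty or contains a variable together with its negation. Encode a clause by $c\in\{-1,0,1\}^n$, with $c_l=1$ if it contains the $l$-th variable, $c_l=-1$ if it contains its negation, and $c_l=0$ otherwise. An assignment $\sigma\in\{-1,1\}^n$ satisfies the clause exactly when $\sigma_l=c_l$ for some $l$.

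We work in $[-1,1]^n\times[-1,1]^{2n}$. The map $x\mapsto(x+\mathbf 1)/2$ carries this cube to $[0,1]^{3n}$ and halves all distances. Let

$$z=(0,-\mathbf 1),\qquad v=(0,\mathbf 1),$$

and give class $y$ the prototype $(-c,0)$ for each clause $c$.

If $\sigma$ satisfies the formula, then $x=\frac12(\sigma,-\mathbf 1)$ has $\ell_\infty$-distance $3/2$ from every prototype and is thus feasible. With $1/\infty=0$ we get

$$r\le\|x-z\|_q=\tfrac12(3n)^{1/q}\le\tfrac34(2n)^{1/q}=\tfrac34\|z\|_q.$$

Conversely, let $x$ be feasible with $\|x-z\|_q<\|z\|_q$. Then one of its last $2n$ coordinates is negative, so $\|x-v\|_\infty>1$. Feasibility gives $\|x-(-c,0)\|_\infty>1$ for every clause $c$. Since $\|x\|_\infty\le1$, this requires $c_lx_l>0$ for some $l\le n$. Hence the signs of $x_1,\dots,x_n$, with zeros assigned arbitrarily, satisfy every clause.

Thus for every $q$, the formula is satisfiable if and only if $r\le\frac34\|z\|_q$. ∎
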